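\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for the Generalized Frank-Wolfe Method
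With Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhao and Zhu that the generalized
Frank-Wolfe method with dual averaging reduces the duality gap at a linear rate,
with the same assumptions, step-size and rate. The proof treats the gap as the
payoff of a best response in a symmetric game. It rests on one quadratic growth
inequality and never differentiates a conjugate function. Combined with an
elementary entropy inequality, the same argument shows that logistic fictitious
play converges \emph{globally} at rate $O(1/t)$, with an explicit constant. This
implies the local rate of Zhao and Zhu without any stochastic approximation
theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A:\X\to\bbU$ be a linear operator between finite-dimensional real normed
spaces. We are interested in the composite problem
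\begin{equation}
{\min}_{x\in\X}\;\; f(\A x)+h(x). \tag{P}\label{eq:P}
\end{equation}
Here $f:\bbU\to\R$ is convex and has an $L$-Lipschitz gradient, and
$h:\X\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, with
$L,\mu>0$. The last property means that for all $x,x'\in\dom h$ and
$\lambda\in[0,1]$,
\begin{equation}
h(\lambda x'+(1-\lambda)x)\le\lambda h(x')+(1-\lambda)h(x)
-(\mu/2)\lambda(1-\lambda)\norm{x'-x}^2. \label{eq:sc}
\end{equation}
The condition number of~\eqref{eq:P} is $\kappa:=L\norm{\A}^2/\mu$. The quality
of a pair $z=(x,y)$ in the convex set $\Z:=\dom h\times\dom f^*$ is measured by
the duality gap
\begin{equation}
\Delta(z):=f(\A x)+h(x)+f^*(y)+h^*(-\A^*y). \label{eq:gap}
\end{equation}

Algorithm~\ref{algo:DA} is the generalized Frank-Wolfe (GFW) method with dual
averaging. The main theorem of Zhao and Zhu~\cite[Theorem~3.1]{ZZ} states that,
with a constant step-size depending only on $\kappa$, its duality gaps decrease
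geometrically. Our aim is to prove this theorem more simply.

\begin{algorithm}[t]
\caption{GFW Method with Dual Averaging}\label{algo:DA}
\begin{algorithmic}
\State {\bf Input}: $z^0=(x^0,y^0)\in\Z$ and
$\{\alpha_t\}_{t\ge0}\subseteq(0,1]$.
\State {\bf For $t=0,1,\ldots$}:
\State \quad 1. Set $v^t:=\argmin_{x\in\X}\,\ip{y^t}{\A x}+h(x)$,
\ $g^t:=\nabla f(\A x^t)$ \ and \ $w^t:=(v^t,g^t)$.
\State \quad 2. Set $z^{t+1}=(x^{t+1},y^{t+1}):=(1-\alpha_t)z^t+\alpha_tw^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Review of Existing Analyses}\label{sec:review}

The iteration in Algorithm~\ref{algo:DA} appears in Pe\~na~\cite{Pena} under the
name ``primal-dual hybrid''. He expressed its gap through accumulated Bregman
distances of $f$ and $h^*$, and deduced sublinear rates under curvature
conditions. Zhao and Zhu~\cite{ZZ} obtained the linear rate in three stages:
\begin{enumerate}[label=\roman*)]
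\item Each of the four terms in~\eqref{eq:gap} is estimated at $z^{t+1}$, using
the descent inequalities for $f$ and $h^*$ and the convexity of $h$ and $f^*$.
This relies on the theorem that $h^*$ is differentiable with a
$(1/\mu)$-Lipschitz gradient, and on the formula $v^t=\nabla h^*(-\A^*y^t)$.
\item The first-order terms of these estimates are reassembled into
$-\alpha_t\Delta(z^t)$.
\item The second-order terms are bounded by a multiple of $\Delta(z^t)$, using
the strong convexity of $h$ and $f^*$.
\end{enumerate}
Recently, Burns and Liang~\cite[Section~4]{BL} followed the same plan, with the
same four smoothness and strong convexity properties, for the step-size
$1/(1+\kappa)$ and $\A$ the identity. Their contraction factor is
$\kappa/(1+\kappa)$.

Zhao and Zhu also studied logistic fictitious play (LFP)~\cite{FK}, a sampled
version of Algorithm~\ref{algo:DA} for matrix games, and gave a local $O(1/t)$
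rate~\cite[Theorem~4.2]{ZZ}. They use the almost sure convergence theorem of
Hofbauer and Sandholm~\cite{HSa} to confine the iterates to a region where the
entropy is smooth, and there they repeat stages i) and ii) with noise terms.
Finite-sample guarantees for related smoothed best-response dynamics can be
found in Chen et al.~\cite{CZMOW} and Faizal et al.~\cite{FOW}.

\subsection{Main Contributions}

Our first contribution is to show that the growth estimate behind stage iii)
suffices for the whole theorem. We do not split the gap into four terms.
Instead, we write $\Delta(z)=\max_uK(z,u)$ for a function $K$ that vanishes on
the diagonal, so that $w^t$ is the best response to $z^t$. Quadratic growth
shows in one line that $w^t$ is still a nearly best response to $z^{t+1}$, and
convexity shows that its payoff has shrunk by the factor $1-\alpha_t$. This
replaces stages i) and ii), and removes the need for any regularity theorem
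about $h^*$ (Section~\ref{sec:analysis}).

Second, the same line applies unchanged to LFP. Together with two applications
of Jensen's inequality, it gives an $O(1/t)$ bound that is valid from the first
iteration and involves no conditioning (Section~\ref{sec:LFP}). We have not seen
this bound in the literature. The local theorem of~\cite{ZZ}, with its original
constants, is a corollary.

Several ingredients are classical. The function $K$ is that of Nikaid\^o and
Isoda~\cite{NI}, which Uryas'ev and Rubinstein~\cite{UR} used to prove
asymptotic convergence of averaged best responses. Hofbauer and
Sorin~\cite{HSo} proved $\dot\Delta\le-\Delta$ for continuous-time best-response
dynamics, and our proof can be read as a discrete counterpart of theirs. The
step from quadratic growth to stability of a maximum is the mechanism behind
the duality of strong convexity and smoothness (see e.g.,~\cite{KST}). A
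convexity step like ours is applied to a Fenchel gap, for a different method, by
Chen and Xu~\cite[Lemma~3.1]{CX}.\\

\noindent{\bf Notations.} We write $f^*$ and $h^*$ for Fenchel conjugates and
$\A^*$ for the adjoint of $\A$. The symbol $\norm{\cdot}$ stands for a norm, its
dual norm or the operator norm, according to its argument. The probability
simplex in $\R^n$ is $\Sigma_n$, its vertices are $e_1,\ldots,e_n$, and
$H(p):=\sum_kp_k\ln p_k$ (with $0\ln0:=0$) is the negative entropy.

\section{Preliminaries}\label{sec:prelim}

For $z=(x,y)$ and $u=(x',y')$ in $\X\times\bbU^*$, define
\[
\omega(z,u):=\ip{y'}{\A x}-\ip{y}{\A x'}\qquad\mbox{and}\qquad
Q(z):=(\mu/2)\norm{x}^2+(2L)^{-1}\norm{y}^2.
\]
The inequality $ab\le ca^2/2+b^2/(2c)$, with $c=L$ and with $c=1/\mu$, gives
\begin{equation}
\omega(z,u)\le\norm{\A}\norm{x}\cdot\norm{y'}+\norm{\A}\norm{y}\cdot\norm{x'}
\le\kappa Q(z)+Q(u). \label{eq:amgm}
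\end{equation}
For $z,u\in\Z$, the \emph{payoff of $u$ against $z$} is
\begin{equation}
K(z,u):=h(x)+f^*(y)-h(x')-f^*(y')+\omega(z,u). \label{eq:K}
\end{equation}
Clearly $K(\cdot,u)$ is convex and $K(u,u)=0$. The only other fact we need is
the standard quadratic decay of a strongly concave function away from its
maximizer. We include its proof for completeness.

\begin{lemma}\label{lem:growth}
Given $z=(x,y)\in\Z$, let $w=w(z):=(v,g)$, where $v$ minimizes
$\ip{y}{\A\,\cdot}+h$ and $g:=\nabla f(\A x)$. Then $w\in\Z$, and
\begin{equation}
K(z,u)+Q(u-w)\le K(z,w)=\Delta(z),\qquad\forall\,u\in\Z. \label{eq:growth}
\end{equation}
In particular, $\Delta(z)=\max_{u\in\Z}K(z,u)$.
\end{lemma}

\begin{proof}
We have $K(z,u)=h(x)+f^*(y)-\phi(x')-\psi(y')$, where
$\phi:=h+\ip{y}{\A\,\cdot}$ and $\psi:=f^*-\ip{\cdot}{\A x}$. Here
$\phi(v)=-h^*(-\A^*y)$ by the definition of $v$, and $\psi(g)=-f(\A x)$ by the
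convexity of $f$. Hence $w\in\Z$ and $K(z,w)=\Delta(z)$. Since $\phi$
satisfies~\eqref{eq:sc} and is minimal at $v$, dividing by $\lambda$ and letting
$\lambda\downarrow0$ gives $\phi(x')\ge\phi(v)+(\mu/2)\norm{x'-v}^2$. Since
$\nabla f$ is $L$-Lipschitz,
\begin{align*}
\psi(y')&={\sup}_{d\in\bbU}\,\big\{\ip{y'}{d}-f(\A x+d)\big\}\\
&\ge-f(\A x)+{\sup}_{d\in\bbU}\,\big\{\ip{y'-g}{d}-(L/2)\norm{d}^2\big\}
=\psi(g)+(2L)^{-1}\norm{y'-g}^2.
\end{align*}
Adding the two bounds gives~\eqref{eq:growth}.
\end{proof}

\section{Convergence Rate of Algorithm~\ref{algo:DA}}\label{sec:analysis}

We can now state and prove the main theorem (with the convention
$1/0:=+\infty$).

\begin{theorem}[Zhao and Zhu~{\cite[Theorem~3.1]{ZZ}}]\label{thm:main}
Run Algorithm~\ref{algo:DA} with $\alpha_t\equiv\min\{1/(2\kappa),1\}$. Then for
all $t\ge0$,
\[
\Delta(z^t)\le\rho(\kappa)^t\Delta(z^0),\qquad\mbox{where}\quad
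\rho(\kappa):=\begin{cases}
\kappa,&0\le\kappa\le1/2,\\ 1-1/(4\kappa),&\kappa>1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Write $z,w,z^+,\alpha$ for $z^t,w^t,z^{t+1},\alpha_t$. For every $u\in\Z$, the
bilinearity of $\omega$, followed by~\eqref{eq:growth} and~\eqref{eq:amgm},
gives
\begin{equation}
K(z^+,u)-K(z^+,w)=\underbrace{K(z,u)-K(z,w)}_{\le\,-Q(u-w)}
\;+\underbrace{\omega(z^+-z,\,u-w)}_{\le\,\kappa Q(z^+-z)+Q(u-w)}.
\label{eq:identity}
\end{equation}
Maximizing over $u$, we obtain
\begin{equation}
\Delta(z^+)\le K(z^+,w)+\kappa Q(z^+-z). \label{eq:key}
\end{equation}
Now use $z^+=(1-\alpha)z+\alpha w$. By convexity and $K(w,w)=0$, we have
$K(z^+,w)\le(1-\alpha)\Delta(z)$. By~\eqref{eq:growth} at $u=z$, we have
$Q(z^+-z)=\alpha^2Q(z-w)\le\alpha^2\Delta(z)$. Therefore
\[
\Delta(z^+)\le(1-\alpha+\kappa\alpha^2)\,\Delta(z),
\]
and the factor equals $\rho(\kappa)$ for the stated step-size.
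\end{proof}

\begin{remark}\label{rmk:general}
The proof does not depend on the four-term form of the gap, so it also covers
couplings that are not bilinear. Let $\mathcal L(x,y)$ be $\mu$-strongly convex
in $x$ and $(1/L)$-strongly concave in $y$ on a product of convex sets. Suppose
that best responses exist and that
\[
|\mathcal L(x,y)-\mathcal L(x,y')-\mathcal L(x',y)+\mathcal L(x',y')|
\le M\norm{x-x'}\norm{y-y'}.
\]
Put $K(z,u):=\mathcal L(x,y')-\mathcal L(x',y)$, and let $\Delta(z)$ and $w(z)$
be the maximum and the maximizer of $K(z,\cdot)$. Then~\eqref{eq:growth} holds
by strong concavity. The last term of~\eqref{eq:identity} becomes a sum of two
mixed differences of $\pm\mathcal L$, which obeys the same bound with
$\kappa:=LM^2/\mu$. The rest of the proof is unchanged.
\end{remark}

\begin{remark}
The rate of Burns and Liang~\cite{BL} also follows from~\eqref{eq:key}. As $f^*$
is $(1/L)$-strongly convex~\cite{KST}, we may subtract $\alpha(1-\alpha)Q(z-w)$
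from the bound on $K(z^+,w)$. For $\alpha=1/(1+\kappa)$, this cancels
$\kappa Q(z^+-z)$ and leaves the factor $\kappa/(1+\kappa)$.
\end{remark}

\section{Application to LFP}\label{sec:LFP}

Fix a payoff matrix $A=(a_{j,i})\in\R^{m\times n}$ and a parameter $\eta>0$. In
LFP, which is shown in Algorithm~\ref{algo:LFP}, each player samples an action
from her logit response to the opponent's history, and averages that action into
her own history.

\begin{algorithm}[t]
\caption{Logistic Fictitious Play (LFP)}\label{algo:LFP}
\begin{algorithmic}
\State {\bf Input}: vertices $x^0$ of $\Sigma_n$ and $y^0$ of $\Sigma_m$, and
$\{\alpha_t\}_{t\ge0}\subseteq(0,1]$.
\State {\bf For $t=0,1,\ldots$}:
\State \quad 1. Define $v^t\in\Sigma_n$ and $g^t\in\Sigma_m$ by
$v^t_i\propto\exp(-(A^\top y^t)_i/\eta)$ and
$g^t_j\propto\exp((Ax^t)_j/\eta)$.
\State \quad 2. Draw $i_{t+1}\sim v^t$ and $j_{t+1}\sim g^t$.
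\State \quad 3. Set $x^{t+1}:=(1-\alpha_t)x^t+\alpha_te_{i_{t+1}}$ and
$y^{t+1}:=(1-\alpha_t)y^t+\alpha_te_{j_{t+1}}$.
\end{algorithmic}
\end{algorithm}

\subsection{Relating LFP to Algorithm~\ref{algo:DA}}

Following~\cite{ZZ}, take $\X=(\R^n,\norm{\cdot}_1)$,
$\bbU=(\R^m,\norm{\cdot}_\infty)$ and $\A=A$ in~\eqref{eq:P}. Let
$f(d)=\eta\ln\sum_j\exp(d_j/\eta)$, and let $h=\eta H$ with domain $\Sigma_n$.
It is standard that $f^*=\eta H$ with domain $\Sigma_m$, and that one can take
$\mu=1/L=\eta$ (see e.g.,~\cite{Nes}). Thus $\Z=\Sigma_n\times\Sigma_m$,
\[
\kappa={\max}_{j,i}\;a_{j,i}^2/\eta^2\qquad\mbox{and}\qquad
Q(z)=(\eta/2)\big(\norm{x}_1^2+\norm{y}_1^2\big).
\]
With $z^t:=(x^t,y^t)$, the pair of logit responses $w^t:=(v^t,g^t)$ equals
$w(z^t)$. Writing $\E_t$ for the expectation given $z^0,\ldots,z^t$, we have
\begin{equation}
\E_t[z^{t+1}]=(1-\alpha_t)z^t+\alpha_tw^t. \label{eq:mean}
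\end{equation}

\subsection{Global Convergence Rate Analysis of LFP}

Inequality~\eqref{eq:key} was derived before the update rule was used, so it
holds for \emph{every} $z^+\in\Z$. Only the convexity step has to be adapted to
sampling. The next lemma does this on the whole simplex, boundary included. Its
two steps are borrowed from prediction with logarithmic loss: they are the
``be-the-leader'' inequality and the normalization in Laplace's add-one rule
(see e.g.,~\cite[Chapters~3 and~9]{CBL}).

\begin{lemma}\label{lem:entropy}
Let $x,v\in\Sigma_n$ and $\alpha\in[0,1]$, and let
$x^+:=(1-\alpha)x+\alpha e_i$ with $i\sim v$. Then
\[
\E[H(x^+)]\le(1-\alpha)H(x)+\alpha H(v)+(n-1)\alpha^2.
\]
\end{lemma}

\begin{proof}
By continuity, we may assume $0<\alpha<1$. If $p\in\Sigma_n$ and $q\in\R^n_+$ is
positive on the support of $p$, then Jensen's inequality gives
$\sum_kp_k\ln q_k\le H(p)+\ln\sum_kq_k$. With $(p,q)=(x,x^+)$, this yields
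\[
H(x^+)=(1-\alpha)\textstyle\sum_kx_k\ln x^+_k+\alpha\ln x^+_i
\le(1-\alpha)H(x)+\alpha\ln\big((1-\alpha)x_i+\alpha\big).
\]
With $p=v$ and $q_k=(1-\alpha)x_k+\alpha$, it yields
\[
\E\big[\ln\big((1-\alpha)x_i+\alpha\big)\big]
\le H(v)+\ln\big(1+(n-1)\alpha\big)\le H(v)+(n-1)\alpha. \qedhere
\]
\end{proof}

\begin{theorem}[Global convergence rate of LFP]\label{thm:global}
Run Algorithm~\ref{algo:LFP} with $\alpha_t=2/(t+2)$, and let
$C:=\eta(m+n-2+4\kappa)$. Then for all $t\ge1$ and $\varepsilon>0$,
\[
\E[\Delta(z^t)]\le\frac{4C}{t+1}\qquad\mbox{and}\qquad
\Pr\Big(\sup_{s\ge t}\Delta(z^s)\ge\varepsilon\Big)
\le\frac{8C}{\varepsilon(t+1)}.
\]
\end{theorem}

\begin{proof}
The function $K(\cdot,w^t)$ is the sum of $\eta H(x)+\eta H(y)$ and an affine
function. Hence Lemma~\ref{lem:entropy},~\eqref{eq:mean} and $K(w^t,w^t)=0$ give
\[
\E_t[K(z^{t+1},w^t)]\le(1-\alpha_t)\Delta(z^t)+\eta(m+n-2)\alpha_t^2.
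\]
A simplex has $\ell_1$-diameter at most $2$, so
$Q(z^{t+1}-z^t)\le4\eta\alpha_t^2$. By~\eqref{eq:key},
\begin{equation}
\E_t[\Delta(z^{t+1})]\le(1-\alpha_t)\Delta(z^t)+C\alpha_t^2,
\qquad\forall\,t\ge0. \label{eq:drift}
\end{equation}
Taking expectations and multiplying by $(t+1)(t+2)$ shows that
$t(t+1)\E[\Delta(z^t)]$, which starts at zero, grows by at most $4C$ per step.
This is the first bound.

By~\eqref{eq:drift}, $Y_t:=\Delta(z^t)+C\sum_{s\ge t}\alpha_s^2$ is a
nonnegative supermartingale. Since $\sum_{s\ge t}\alpha_s^2\le4/(t+1)$, we have
$\E[Y_t]\le8C/(t+1)$. The second bound follows from Ville's maximal inequality,
$\Pr(\sup_{s\ge t}Y_s\ge\varepsilon)\le\E[Y_t]/\varepsilon$.
\end{proof}

\subsection{Recovering the Local Convergence Rate}

It remains to check that Theorem~\ref{thm:global} implies the local theorem
of~\cite{ZZ} exactly as it is stated there. We first introduce the objects in
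that statement.

The gap is continuous and nonnegative on the compact set $\Z$. So it has a
maximum $\Delta_{\max}$ and, by Theorem~\ref{thm:main}, a zero
$z^*=(x^*,y^*)$. By~\eqref{eq:growth} at $u=z$, the zeros of $\Delta$ are
exactly the fixed points of $w(\cdot)$. In particular, $z^*$ has positive
entries. Applying~\eqref{eq:growth} at $z^*$ and using the antisymmetry of $K$,
we get
\begin{equation}
Q(z-z^*)\le-K(z^*,z)=K(z,z^*)\le\Delta(z),\qquad\forall\,z\in\Z,
\label{eq:distance}
\end{equation}
so the fixed point is unique.

Choose $r_\sx>0$ such that all points of
$\calB_\sx:=\{x\in\R^n:\sum_ix_i=1,\ \norm{x-x^*}_1\le r_\sx\}$ have positive
entries, and let $L_\sx\ge0$ be any constant with
\begin{equation}
H(x')\le H(x)+\ip{\nabla H(x)}{x'-x}+(L_\sx/2)\norm{x'-x}_1^2,
\qquad\forall\,x,x'\in\calB_\sx. \label{eq:Lx}
\end{equation}
Define $r_\sy$, $\calB_\sy$ and $L_\sy$ in the same way around $y^*$, and let
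$\calA_T$ be the event that $z^t\in\calB_\sx\times\calB_\sy$ for all $t\ge T$.
The following lemma, proved in Appendix~\ref{app:curv}, lets us compare these
constants with $C$.

\begin{lemma}\label{lem:curv}
If $n\ge2$, then $2L_\sx\ge n$. If $m\ge2$, then $2L_\sy\ge m$.
\end{lemma}

\begin{corollary}[Zhao and Zhu~{\cite[Theorem~4.2]{ZZ}}]\label{cor:local}
Run Algorithm~\ref{algo:LFP} with $\alpha_t=2/(t+2)$. For every
$\delta\in(0,1)$, there is a finite $T$ such that $\Pr(\calA_T)\ge1-\delta$ and
\[
\E[\Delta(z^t)\,|\,\calA_T]\le\frac{T(T+1)}{t(t+1)}\Delta_{\max}
+\frac{8\eta(L_\sx+L_\sy+2\kappa)(t-T)}{t(t+1)},\qquad\forall\,t\ge T+1.
\]
\end{corollary}

\begin{proof}
If $m=n=1$, then $\Z=\{z^*\}$ and there is nothing to prove. Otherwise
$\Delta_{\max}>0$ by~\eqref{eq:distance}, and
$C':=2\eta(L_\sx+L_\sy+2\kappa)>C$ by Lemma~\ref{lem:curv}. Also
by~\eqref{eq:distance}, every $z\in\Z$ with
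$\Delta(z)<(\eta/2)\min\{r_\sx,r_\sy\}^2$ lies in $\calB_\sx\times\calB_\sy$.
Theorem~\ref{thm:global} therefore gives $\Pr(\calA_T)\to1$ as $T\to\infty$.
Choose $T$ so large that $\Pr(\calA_T)\ge\max\{1-\delta,\,C/C'\}$ and
$(T+1)\Delta_{\max}\ge4C'$. Since $\Delta\ge0$, for $t\ge T+1$ we have
\[
\E[\Delta(z^t)\,|\,\calA_T]\le\frac{\E[\Delta(z^t)]}{\Pr(\calA_T)}
\le\frac{4C'}{t+1}
\le\frac{T(T+1)\Delta_{\max}+4C'(t-T)}{t(t+1)}. \qedhere
\]
\end{proof}

\begin{remark}
The argument in~\cite{ZZ} first conditions on $\calA_T$, and then uses that the
sampling errors have mean zero given the past. Because $\calA_T$ depends on
future samples, that step needs further justification. The issue does not arise
here, since we condition only in the last line.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Let $x^*_i$ and $x^*_k$ ($i\ne k$) be the two smallest entries of $x^*$, so that
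$x^*_i+x^*_k\le2/n$. In~\eqref{eq:Lx}, take $x=x^*$ and $x'=x^*+s(e_i-e_k)$,
divide by $s^2/2$, and let $s\to0$. Since $\norm{e_i-e_k}_1=2$, this gives
\[
4L_\sx\ge\frac1{x^*_i}+\frac1{x^*_k}\ge\frac4{x^*_i+x^*_k}\ge2n.
\]
The proof for $L_\sy$ is identical. \qed

\end{document}
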